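\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}

\title{The Sharp Cold-Start Threshold for Coupled Matrix and Tensor Completion with a Fixed Convex Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many cold-start users a fixed convex penalty can tolerate when a tensor is completed jointly with a side matrix. The data are noiseless. The tensor and the matrix have the same incoherent user subspace, and the linear map from one to the other has its nonzero singular values in $[1,\kappa]$. Independently, each user lacks their tensor slice with probability $a$, lacks their matrix row with probability $b$, and is otherwise fully observed. Given sufficiently many users, a suitably weighted coupled trace norm recovers every such instance with high probability if $\kappa^2ab<(1-a)(1-b)$. Our main result is that this threshold is optimal among all convex penalties chosen independently of the data and the missing pattern, with no assumption of symmetry or tractability. Beyond it, for all ranks $r$ divisible by a constant, every such penalty has an instance of bounded coherence that it recovers with probability at most $e^{-cr}$. Least-squares regression, in contrast, succeeds whenever $a+b<1$. For rank one, we construct a better norm and prove that the optimal threshold has $\kappa$ in place of $\kappa^2$.
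\end{abstract}

\section{Introduction}
Low-rank completion of a single matrix or tensor cannot predict anything for a user who has no observed entries. A common remedy for this \emph{cold-start} problem is to couple the data with a second source on the same users. With this motivation, \citet{wym} introduced convex norms for a tensor coupled with a matrix. They argued that convexity is an advantage over coupled factorization, and they left the design of better norms for future work. Their excess risk bounds split the entries at random into training and test sets, so the bounds do not cover users whose data are missing altogether.

In this paper, we ask how many such users a convex coupled norm can handle, and how much a better design could gain. We consider two sources whose user bases overlap only in part. A random fraction $a$ of the users appears only in the matrix, a fraction $b$ appears only in the tensor, and the others appear in both. The observations are noiseless and the sources have the same user subspace, so each source is a linear function of the other. We assume that the nonzero singular values of this function lie in $[1,\kappa]$. The answer depends on $\kappa$ and on the product of the odds of being cold,
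\[
\Delta=\frac{a}{1-a}\cdot\frac{b}{1-b}.
\]

Our results concern the worst case over incoherent instances and \emph{fixed} penalties, which may depend on all problem parameters but not on the data or on which users are cold. In this setting, we
\begin{itemize}
\item Show that one of the mixed norms of \citet{wym}, with a weight on the matrix, gives exact recovery with high probability when $\Delta\kappa^2<1$ and there are enough users.
\item Prove that no fixed convex penalty does so when $\Delta\kappa^2>1$, already at a constant rank and coherence that depend only on $a$, $b$, and $\kappa$. This is the main result.
\item Bound the error of every fixed norm from below beyond this threshold, for every regularization parameter, on an instance that regression recovers exactly with high probability.
\item Construct a norm that extends the threshold to $\Delta\kappa<1$ for rank one, and prove that this threshold is optimal there.
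\end{itemize}
Regression on the shared users requires only $\Delta<1$. The restriction to a fixed convex penalty therefore costs exactly a factor of $\kappa^2$ in $\Delta$.

Section~2 reviews earlier work, and Section~3 defines the model and the norms. Section~4 states the theorems, Section~5 compares the thresholds, and Section~6 concludes. The proofs are in the appendices.

\section{Related Work}
Convex models for jointly completing several matrices were studied by \citet{bouchard}, \citet{gunasekar}, and \citet{alaya}. Coupled norms for tensors were proposed by \citet{wym} and extended to the CP rank by \citet{wm}. Side information is also known to reduce the number of tensor entries needed for completion \citep{yu,li}. The guarantees in this line of work concern randomly sampled entries. \citet{alaya} examined cold start by simulation.

When whole blocks are missing, there are estimators based on regression or on aligning the factors of overlapping blocks \citep{cai,zhou,zheng}. Our regression baseline is of this known type. For trace norm minimization, \citet{liu} gave a sufficient condition for recovery under deterministic patterns. These results do not limit what other convex penalties can achieve.

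\citet{mu} and \citet{oymak} proved lower bounds for combinations of given norms. \citet{celentano} established barriers for convex penalties in regression with Gaussian designs. The closest result to ours is that of \citet{traonmilin}, who showed that the trace norm is optimal among coercive continuous convex regularizers for criteria derived from the restricted isometry property. Those criteria do not apply here, since a cold-start pattern annihilates some rank-one matrices. We instead compare the actual recovery thresholds of all convex penalties. As in their work, we pass from an arbitrary penalty to a convex hull of model elements. The new steps are to construct a hull whose extreme points are all incoherent, and to reproduce their observed entries by averaging over random rotations.

\section{Problem Setting}
Consider a tensor $\mathcal T\in\mathbb R^{n\times n_2\times n_3}$ and a matrix $M\in\mathbb R^{n\times m}$ that are coupled on the first mode, whose indices we call users.

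\textbf{Notations:} We write $T_{(k)}$ for the mode-$k$ unfolding and $[P;Q]$ for two matrices placed side by side. The coupled tensor is identified with $X=[T_{(1)};M]$. The trace, operator, and Frobenius norms are $\|\cdot\|_{\tr}$, $\|\cdot\|_{\op}$, and $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|$ is the Euclidean norm. For a matrix $U$ with $n$ rows, $U_i$ is row $i$, $U_{\mathsf S}$ consists of the rows in a set $\mathsf S$, $U^+$ is the pseudoinverse, and
\[
N_p(U)=\Big(\frac1n\sum_{i=1}^n\|U_i\|^p\Big)^{1/p}.
\]

\subsection{Coupled Tensors with Cold Users}
We call $X$ \emph{fully coupled of rank $r$} if $T_{(1)}$ and $M$ have the same $r$-dimensional column space. Then $M=T_{(1)}\Gamma$ with $\Gamma=T_{(1)}^+M$. The $r$ nonzero singular values of $\Gamma$ are the \emph{transfer values} of $X$. If the columns of $\Phi$ form an orthonormal basis of the common space, then $\|\Phi_i\|^2$ is the leverage of user $i$, and the \emph{coherence} is $(n/r)\max_i\|\Phi_i\|^2$.

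Fix $\kappa>1$. Let $\mathcal C(r,\mu)$ be the class of fully coupled $X$ of rank $r$ with coherence at most $\mu$ and transfer values in $[1,\kappa]$. Any interval $[\rho,\kappa\rho]$ reduces to this one by rescaling $M$.

Fix $a,b>0$ with $a+b<1$, so that $0<\Delta<1$. Each user is independently assigned to one of three sets:
\begin{description}
\item $\sA$, with probability $a$: only the matrix row is observed.
\item $\sB$, with probability $b$: only the tensor slice is observed.
\item $\sC$, with probability $1-a-b$: both are observed.
\end{description}
Let $\Omega$ be the map that keeps the observed entries.

A \emph{fixed convex penalty} is a real-valued convex function $R$ of $(\mathcal T,M)$. It may depend on the dimensions and on $r,\mu,a,b,\kappa$, but not on $\Omega$ or the data. We say that $R$ \emph{recovers} $X$ if $X$ is the unique solution of
\begin{equation}\label{eq:exact}
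\min_Z R(Z)\quad\text{s.t.}\quad\Omega(Z)=\Omega(X).
\end{equation}
We also consider the regularized model of \citet{wym},
\begin{equation}\label{eq:reg}
\min_Z\ \tfrac12\|\Omega(Z-X)\|_{\mathrm F}^2+\lambda R(Z).
\end{equation}

As a baseline, suppose that $\Phi_{\sC}$ has rank $r$. Then $\Gamma=(T_{(1)})_{\sC}^+M_{\sC}$, and the reverse map is obtained in the same way. Thus two least-squares regressions on the users in $\sC$ recover $X$. By \eqref{eq:bern} in Appendix~A, the rank condition holds with probability at least $1-4re^{-cn/(\mu r)}$, where $c>0$ depends only on $a$ and $b$.

\subsection{Existing Coupled Norms}
For a weight $\omega>0$, the \emph{coupled trace norm} is $\|[T_{(1)};\omega M]\|_{\tr}$. Up to scaling, it is the mixed norm
\[
\|\mathcal T,M\|^1_{(\mathrm S,\mathrm O,\mathrm O)}
=\inf_{\mathcal T^{(1)}+\mathcal T^{(2)}=\mathcal T}
\Big(\tfrac1{\sqrt n}\|[T^{(1)}_{(1)};M]\|_{\tr}+\|T^{(2)}_{(2)}\|_{\tr}+\|T^{(2)}_{(3)}\|_{\tr}\Big),
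\]
which was the best coupled norm in the real-data experiment of \citet{wym}. Indeed,
$n^{-1/2}\|T^{(2)}_{(1)}\|_{\tr}\le\|\mathcal T^{(2)}\|_{\mathrm F}\le\|T^{(2)}_{(2)}\|_{\tr}$.
By the triangle inequality, the infimum is therefore attained at $\mathcal T^{(2)}=0$, and
\[
\|\mathcal T,\omega M\|^1_{(\mathrm S,\mathrm O,\mathrm O)}=n^{-1/2}\|[T_{(1)};\omega M]\|_{\tr}.
\]

\subsection{A Norm for Rank One}
For $1<s\le2$ and $1/s+1/s^*=1$, define the atomic norm \citep{chandra}
\begin{equation}\label{eq:new}
\|X\|_{s,\omega}=\inf\Big\{\sum_j\|u_j\|_{\ell_{s^*}}\big(\|x_j\|^s+\omega^s\|y_j\|^s\big)^{1/s}:\ X=\sum_ju_j[x_j^\top;y_j^\top]\Big\},
\end{equation}
where $u_j\in\mathbb R^n$, $x_j\in\mathbb R^{n_2n_3}$, and $y_j\in\mathbb R^m$. The case $s=2$ is the coupled trace norm. We do not claim that the norm is efficiently computable for $s<2$.

\section{Theoretical Analysis}
We first determine when the coupled trace norm succeeds (see Appendix~A for the proof).

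\begin{thm}\label{thm:trace}
Let $I=\big[\frac a{1-a},\frac{1-b}b\big]$, $\omega>0$, and $X\in\mathcal C(r,\mu)$.
\begin{enumerate}
\item[(i)] If $[\omega^2,\omega^2\kappa^2]$ lies in the interior of $I$, then the coupled trace norm recovers $X$ with probability at least $1-4re^{-cn/(\mu r)}$, where $c=c(a,b,\kappa,\omega)>0$. Such a weight exists if and only if $\Delta\kappa^2<1$.
\item[(ii)] If $X$ has a transfer value $\rho$ with $\omega^2\rho^2\notin I$, then the coupled trace norm fails to recover $X$ with probability at least $1-4re^{-cn/(\mu r)}$, where $c=c(a,b,\kappa,\omega,\rho)>0$.
\end{enumerate}
\end{thm}

The users in $\sA$ need a large weight on the matrix, and the users in $\sB$ need a small one. One might hope to resolve this conflict by using the other tensor modes, a max-norm, or a penalty designed for the known rank. Our main theorem shows that none of these moves the worst-case threshold (see Appendix~B for the proof).

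\begin{thm}\label{thm:main}
Let $\Delta\kappa^2>1$. There are an even integer $r_0$ and constants $\mu,c>0$, depending only on $a,b,\kappa$, with the following property. Let $r$ be a positive multiple of $r_0$, and let $n\ge16r$ and $\min(n_2n_3,m)\ge r$. Then, for every fixed convex penalty $R$, there is $X\in\mathcal C(r,\mu)$ such that
\[
\mathbb P(R\text{ recovers }X)\le e^{-cr}.
\]
In this instance, $\mathcal T$ has CP rank $r$, half of the transfer values equal $1$ and half equal $\kappa$, and the condition numbers of $T_{(1)}$ and $M$ are bounded in terms of $a,b,\kappa$.
\end{thm}

Here a condition number is the ratio of the largest to the smallest nonzero singular value. Now fix a large multiple $r$ of $r_0$ and let $n\to\infty$. Below the threshold, the coupled trace norm recovers every instance with probability tending to one. Above it, every fixed convex penalty has a worst-case success probability of at most $e^{-cr}$, whereas that of regression still tends to one.

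For norms, the failure also gives an error bound that no choice of the regularization parameter can avoid.

\begin{thm}\label{thm:error}
Let $\Delta\kappa^2>1$, and let $r_0$ be as in Theorem~\ref{thm:main}. There are constants $\mu,c>0$, depending only on $a,b,\kappa$, with the following property. Let $p\ge2$, $n\ge16r_0$, and $\min(n_2n_3,m)\ge r_0$. For every fixed norm $R$, there is $X\in\mathcal C(r_0,\mu n^{2/p})$ such that, with probability at least $c$, every solution $\hat X$ of \eqref{eq:reg} for every $\lambda>0$ satisfies
\[
N_p(\hat X-X)\ge\frac{c}{p\,(n_2n_3+m)}\,N_p(X).
\]
\end{thm}

For fixed $p>2$ and fixed $n_2,n_3,m$, this relative error stays bounded away from zero however many users there are. The leverages are $O(n^{2/p-1})$, so regression recovers the same instance with probability tending to one. Taking $p=\log n$ gives bounded coherence and a relative error of order at least $1/\log n$.

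Finally, some lower bound on the rank is necessary in Theorem~\ref{thm:main}, because rank one has a different threshold.

\begin{thm}\label{thm:one}
\begin{enumerate}
\item[(i)] If $\Delta\kappa<1$, there are $s\in(1,2]$ and $\omega,c>0$, depending only on $a,b,\kappa$, such that $\|\cdot\|_{s,\omega}$ recovers each $X\in\mathcal C(1,\mu)$ with probability at least $1-2\exp(-cn/\mu^{s^*/2})$.
\item[(ii)] If $\Delta\kappa>1$, there are $\mu,c>0$, depending only on $a,b,\kappa$, such that, for $n\ge16$, every fixed convex penalty has an instance $X\in\mathcal C(1,\mu)$ that it fails to recover with probability at least $c$.
\end{enumerate}
\end{thm}

When $\Delta\kappa<1<\Delta\kappa^2$, Theorem~\ref{thm:trace}(ii) shows that the coupled trace norm with any fixed weight fails for $\rho=1$ or for $\rho=\kappa$. In this range, \eqref{eq:new} is thus a strict improvement on the rank-one class.

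The lower bounds do need the penalty to be fixed. Weighting rows according to the sampling pattern is a known remedy for non-uniform sampling \citep{salak}, and it also works here. Multiplying the rows of the cold users by a sufficiently small number inside the trace norm restores recovery whenever $\Phi_{\sC}$ has rank $r$ (see Appendix~A).

\section{Comparison of the Thresholds}
For equal cold fractions $a=b$, the theorems give the following critical values of $a$, in the worst case over instances of bounded coherence as $n\to\infty$.

\begin{center}
\begin{tabular}{lcccc}
\hline
Method & Threshold & $\kappa=4$ & $\kappa=9$ & $\kappa=100$\\
\hline
Coupled trace norm, best fixed weight & $1/(1+\kappa)$ & 0.200 & 0.100 & 0.010\\
Best fixed convex penalty, all ranks & $1/(1+\kappa)$ & 0.200 & 0.100 & 0.010\\
Best fixed convex penalty, rank one & $1/(1+\sqrt\kappa)$ & 0.333 & 0.250 & 0.091\\
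Regression & $1/2$ & 0.500 & 0.500 & 0.500\\
\hline
\end{tabular}
\end{center}

Equivalently, fixed convex penalties need a fraction $(\kappa-1)/(\kappa+1)$ of all users to appear in both sources. For $\kappa=9$, this is $80$ percent, whereas regression needs only $r$ shared users with linearly independent factors. The obstruction requires cold users on both sides. For any $a<1$ and any $\kappa$, it disappears when $b$ is small enough.

\section{Conclusion and Future Work}
We have found the worst-case cold-start threshold for noiseless, fully coupled, incoherent tensors under fixed convex penalties. After one weight is chosen, a norm of \citet{wym} attains it, so a better fixed norm cannot improve it uniformly over ranks. It can be improved for rank one, and it can be removed by letting the penalty depend on the missing pattern.

Our constant $r_0$ grows as $\Delta\kappa^2$ decreases to $1$, and the optimal threshold for a given rank $r\ge2$ at bounded coherence remains open. We have also not treated the boundary cases, partially shared subspaces, or several side matrices.

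\appendix
\section*{Appendices}

\section{Proofs of Recovery Guarantees}
Both proofs use dual certificates in the manner of \citet{candes}.

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Let $X_\omega=[T_{(1)};\omega M]=\Phi\Sigma V^\top$ be a compact singular value decomposition, and write $V^\top=[V_T^\top;V_M^\top]$. The matrices $V_T^\top V_T$ and $V_M^\top V_M$ are positive definite and sum to the identity. We diagonalize both by multiplying $\Phi$ and $V$ on the right by the same orthogonal matrix, which preserves $\Phi V^\top$. Then
\[
V^\top=[\Lambda_TE_T;\Lambda_ME_M],\qquad \Lambda_T^2+\Lambda_M^2=I_r,
\]
where $\Lambda_T,\Lambda_M$ are positive diagonal and $E_T,E_M$ have orthonormal rows. Put $\Theta=\Lambda_T^{-1}\Lambda_M$. Since $\omega\Gamma=E_T^\top\Theta E_M$, the diagonal entries of $\Theta$ are $t_k=\omega\rho_k$, where the $\rho_k$ are the transfer values.

The rows of $V_\perp^\top=[\Lambda_ME_T;-\Lambda_TE_M]$ are orthonormal and orthogonal to those of $V^\top$. For $W\in\mathbb R^{n\times r}$, consider
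\begin{equation}\label{eq:cert}
Y=\Phi V^\top+WV_\perp^\top=[(\Phi\Lambda_T+W\Lambda_M)E_T;\ (\Phi\Lambda_M-W\Lambda_T)E_M].
\end{equation}
It vanishes on the missing entries exactly when $W_{\sA}=-\Phi_{\sA}\Theta^{-1}$ and $W_{\sB}=\Phi_{\sB}\Theta$. Let $H_{\mathsf S}=\Phi_{\mathsf S}^\top\Phi_{\mathsf S}$ and $D=H_{\sA}\Theta^{-1}-H_{\sB}\Theta$. The further condition $\Phi^\top W=0$ reads $\Phi_{\sC}^\top W_{\sC}=D$. If $H_{\sC}$ is invertible, the solution $W_{\sC}=\Phi_{\sC}H_{\sC}^{-1}D$ minimizes $W^\top W$ in the semidefinite order, and the minimum is
\[
\Psi=\Theta^{-1}H_{\sA}\Theta^{-1}+\Theta H_{\sB}\Theta+D^\top H_{\sC}^{-1}D.
\]

The subgradients of the trace norm at $X_\omega$ are the matrices $\Phi V^\top+\tilde W$ with $\Phi^\top\tilde W=0$, $\tilde WV=0$, and $\|\tilde W\|_{\op}\le1$ \citep{watson}. Suppose that $\|\Psi\|_{\op}<1$, and take the minimizing $W$. Let $\Omega(Z)=0$ and $Z_\perp=(I-\Phi\Phi^\top)Z(I-VV^\top)$. Since $\langle Y,Z\rangle=0$,
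\[
\|X_\omega+Z\|_{\tr}-\|X_\omega\|_{\tr}\ge\langle\Phi V^\top,Z\rangle+\|Z_\perp\|_{\tr}\ge(1-\|W\|_{\op})\|Z_\perp\|_{\tr}.
\]
This is positive unless $Z_\perp=0$. In that case $Z(I-VV^\top)=\Phi P$ for some $P$, and $Z_{\sC}=0$ forces $P=0$. Hence $Z=QV^\top$ for some $Q$. Each user has $Q_i\Lambda_TE_T=0$ or $Q_i\Lambda_ME_M=0$, so $Z=0$. Thus $\|\Psi\|_{\op}<1$ implies recovery.

Conversely, if $X$ solves \eqref{eq:exact}, then some subgradient $\Phi V^\top+\tilde W$ vanishes on the missing entries. Multiply it on the right by the projection
$VV^\top+V_\perp V_\perp^\top=\mathrm{diag}(E_T^\top E_T,E_M^\top E_M)$.
This preserves the missing-entry zeros and gives a matrix \eqref{eq:cert} with $W=\tilde WV_\perp$. Hence $\|\Psi\|_{\op}\le1$.

It remains to evaluate $\Psi$. The matrix Bernstein inequality \citep[Theorem~1.4]{tropp} states that independent centered symmetric $r\times r$ matrices $S_i$ with $\|S_i\|_{\op}\le\ell$ and $\|\sum_i\E S_i^2\|_{\op}\le v$ satisfy
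$\mathbb P(\|\sum_iS_i\|_{\op}\ge\delta)\le2r\exp(-\delta^2/(2v+2\ell\delta/3))$.
We apply it to $(\mathbf 1_{i\in\sA}-a)\Phi_i^\top\Phi_i$ with $v=\ell=\mu r/n$, and likewise for $\sB$. For $0<\delta\le1$, this gives
\begin{equation}\label{eq:bern}
\mathbb P\big(\|H_{\sA}-aI_r\|_{\op}\le\delta,\ \|H_{\sB}-bI_r\|_{\op}\le\delta\big)\ge1-4re^{-\delta^2n/(3\mu r)}.
\end{equation}
For small $\delta$, on this event $H_{\sC}=I_r-H_{\sA}-H_{\sB}$ is invertible and $\|\Psi-\bar\Psi\|_{\op}\le C(a,b,\kappa,\omega)\delta$. Here $\bar\Psi$ is the diagonal matrix obtained by setting $H_{\sA}=aI_r$ and $H_{\sB}=bI_r$. Expanding gives
\[
1-\bar\Psi_{kk}=1-\frac a{t_k^2}-bt_k^2-\frac{(a/t_k-bt_k)^2}{1-a-b}
=\frac{(1-a-a/t_k^2)(1-b-bt_k^2)}{1-a-b}.
\]
This is positive if $t_k^2$ is in the interior of $I$, and negative if $t_k^2\notin I$. A sufficiently small $\delta$ proves both parts. The ratio of the endpoints of $I$ is $1/\Delta$, which gives the condition for $\omega$ to exist.
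\end{proof}

This also proves the claim at the end of Section~4. Multiplying the rows in $\sA\cup\sB$ by $\varepsilon>0$ leaves $\Gamma$ unchanged. If $\Phi_{\sC}$ has rank $r$, then the rescaled data have $H_{\sA},H_{\sB}\to0$ as $\varepsilon\to0$, and hence $\Psi\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:one}(i)]
Choose $s\in(1,2]$ with $\Delta\kappa^s<1$, and then $\omega$ with $a/(1-a)<\omega^s$ and $(\omega\kappa)^s<(1-b)/b$. Absorb $\omega$ into $M$ and rescale, so that $X=u[x^\top;y^\top]$ with $\|u\|_{\ell_{s^*}}=1$ and $\|x\|^s+\|y\|^s=1$. Since $\|y\|/\|x\|\in[\omega,\omega\kappa]$, we have $\|y\|^s\ge a+\delta$ and $\|x\|^s\ge b+\delta$ for a constant $\delta>0$.

The numbers $\pi_i=|u_i|^{s^*}$ sum to one. Also $u_i^2\le\mu\|u\|^2/n\le\mu n^{-2/s^*}$, so $\sum_i\pi_i^2\le\mu^{s^*/2}/n$. By Hoeffding's inequality, with probability at least $1-2\exp(-2\delta^2n/\mu^{s^*/2})$, we have $\pi(\sA)<\|y\|^s$ and $\pi(\sB)<\|x\|^s$. Then $\pi(\sC)>0$, and some $t\in(0,1)$ satisfies $\pi(\sB)+t\pi(\sC)=\|x\|^s$. Let $t_i$ equal $0$, $1$, and $t$ on $\sA$, $\sB$, and $\sC$, respectively, and set
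\[
Y_i=\mathrm{sign}(u_i)|u_i|^{s^*-1}\Big[t_i\frac{x^\top}{\|x\|^2};\ (1-t_i)\frac{y^\top}{\|y\|^2}\Big].
\]
Then $Y$ vanishes on the missing entries and $\langle Y,X\rangle=1$.

The unit ball of the norm is the convex hull of the atoms $Z=u'[x'^\top;y'^\top]$ with $\|u'\|_{\ell_{s^*}}\le1$ and $\|x'\|^s+\|y'\|^s\le1$, and it contains $X$. For an atom, put $\xi=\langle x,x'\rangle/\|x\|^2$ and $\zeta=\langle y,y'\rangle/\|y\|^2$. H\"older's inequality, convexity, and the Cauchy--Schwarz inequality give
\[
|\langle Y,Z\rangle|^s\le\sum_i\pi_i|t_i\xi+(1-t_i)\zeta|^s\le\|x\|^s|\xi|^s+\|y\|^s|\zeta|^s\le\|x'\|^s+\|y'\|^s\le1.
\]
Equality throughout requires $\xi=\zeta$, by strict convexity on the rows in $\sC$, and also $(x',y')=\xi(x,y)$. Any $X'$ in the unit ball with $\Omega(X')=\Omega(X)$ has $\langle Y,X'\rangle=1$. It is therefore a mixture of such atoms and has the form $u''[x^\top;y^\top]$. Every user is observed in at least one source, so $u''=u$.
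\end{proof}

\section{Proofs of Lower Bounds}
We construct a compact convex set $\mathcal K$ with two properties. Its extreme points are incoherent, fully coupled instances. Moreover, with constant probability, the observed entries of a given extreme point are also those of a point in $t\mathcal K$ for some $t<1$. Every convex penalty attains its maximum over $\mathcal K$ at an extreme point, and that point will be the hard instance.

\subsection{A Convex Set with Incoherent Extreme Points}
Let $p\ge2$ and $0<\theta\le1/(2\sqrt r)$. For $U\in\mathbb R^{n\times r}$, define
\[
F(U)=N_p(U)-\frac{\theta}{\sqrt n}\|U\|_{\tr}.
\]
Since $\|U\|_{\tr}\le\sqrt r\|U\|_{\mathrm F}\le\sqrt{rn}\,N_p(U)$, we have $N_p/2\le F\le N_p$. The function $F$ is continuous, even, and positively homogeneous. It need not be convex. Given a nonempty compact set $\mathcal L$ of $r\times(n_2n_3+m)$ matrices of rank $r$, let
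\[
\mathcal K=\mathrm{conv}\{UL:\ F(U)\le1,\ L\in\mathcal L\}.
\]
This set is compact and symmetric, and it is not $\{0\}$. Hence no point of $t\mathcal K$ with $0\le t<1$ is extreme in $\mathcal K$. For a bounded random pair $(U',L')$ with $L'\in\mathcal L$,
\begin{equation}\label{eq:mix}
\E[U'L']\in\big(\E F(U')\big)\,\mathcal K,
\end{equation}
because each $U'L'$ is $F(U')$ times a point of $\mathcal K$.

\begin{lem}\label{lem:extreme}
Let $n\ge16r$. Every extreme point of $\mathcal K$ has the form $UL$ with $L\in\mathcal L$ and $F(U)=1$. The $r$ singular values of $U$ lie in $[\theta\sqrt n/16,\,2\sqrt n]$, and the leverages of its column space are at most $256\,\theta^{-2}n^{2/p-1}$.
\end{lem}

\begin{proof}
An extreme point belongs to the generating set, and it must have $F(U)=1$. By \eqref{eq:mix}, every bounded random $U'$ with mean $U$ satisfies $\E F(U')\ge F(U)$. We claim that this property implies
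\begin{equation}\label{eq:smin}
\sigma_{\min}(U)\ge\theta\sqrt n\,N_p(U)/16.
\end{equation}
Both the property and the claim are scale invariant, so we may assume that $N_p(U)=1$. Put $t=\theta/2$, and suppose that a unit vector $v$ gives $z=Uv$ with $\|z\|<t\sqrt n/8$.

Independently for each $i$ with $|z_i|<t$, let $z_i'\in\{-t,t\}$ be random with mean $z_i$. Let $z_i'=z_i$ for the other $i$. Set $W=U-zv^\top$ and $U'=W+z'v^\top$, so that $\E U'=U$. Since $Wv=0$, we have $\|U_i'\|^2\le\|U_i\|^2+t^2$. The triangle inequality in $\ell_{p/2}$ gives
\[
N_p(U')\le\sqrt{1+t^2}\le1+t^2/2.
\]

Let $\Pi$ be the orthogonal projection onto the column space of $W$. The trace norm of a block matrix is at least the sum of those of its diagonal blocks. Using $\Pi$ on the left and $I-vv^\top$ on the right to form the blocks, we obtain
\[
\|U'\|_{\tr}\ge\|W\|_{\tr}+\|(I-\Pi)z'\|\ge\|U\|_{\tr}-\|z\|+\|z'\|-\|\Pi z'\|.
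\]
We have $\|z'\|\ge t\sqrt n$. The coordinates of $z'-z$ are independent and centered, with variances at most $t^2$, so $\E\|\Pi z'\|\le\|z\|+t\sqrt r$. Since $\sqrt r\le\sqrt n/4$, it follows that $\E\|U'\|_{\tr}\ge\|U\|_{\tr}+t\sqrt n/2$. Therefore
\[
\E F(U')\le F(U)+t^2/2-\theta t/2<F(U),
\]
a contradiction. This proves \eqref{eq:smin}.

Return to the normalization $F(U)=1$, so that $1\le N_p(U)\le2$. The singular value bounds follow from \eqref{eq:smin} and $\|U\|_{\mathrm F}\le\sqrt nN_p(U)$. The leverage of user $i$ is at most $\|U_i\|^2/\sigma_{\min}(U)^2$, and $\|U_i\|\le n^{1/p}N_p(U)$.
\end{proof}

\subsection{Exchanging Two Types of Factors}
The thresholds come from the identity
\begin{equation}\label{eq:odds}
(1-a+az)(1-b+bz)-z=(1-a)(1-b)(z-1)(\Delta z-1).
\end{equation}
We use two types of factors. For a parameter $h>0$, their strengths in the tensor and in the matrix are
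\[
(x_1,y_1)=(1,1),\qquad(x_2,y_2)=(h,h\kappa).
\]
Let $\sigma\in\{-1,1\}$ be a random sign with mean $1/\kappa$. Each user receives two numbers, which depend on $\sigma$ and on the user's set:
\[
\begin{array}{c|ccc}
 & \sA & \sB & \sC\\ \hline
\beta_1 & \sigma h\kappa & h & h\\
\beta_2 & \sigma/(h\kappa) & 1/h & \sigma/(h\kappa)
\end{array}
\]
The absolute values $|\beta_k|$ do not depend on $\sigma$. With $k'=3-k$, substitution from the table shows that, for $k=1,2$,
\begin{equation}\label{eq:match}
x_{k'}\E_\sigma[\beta_k]=x_k\beta_k^2\ \text{ on }\sB\cup\sC,
\qquad
y_{k'}\E_\sigma[\sigma\beta_k]=y_k\beta_k^2\ \text{ on }\sA\cup\sC.
\end{equation}
Thus each equation holds for all users for whom the corresponding source is observed. For an exponent $\nu>0$, averaging over the user's set gives
\[
\E_\Omega|\beta_1|^\nu=h^\nu(1-a+a\kappa^\nu),\qquad
\E_\Omega|\beta_2|^\nu=\frac{1-b+b\kappa^\nu}{(h\kappa)^\nu}.
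\]
If $\Delta\kappa^\nu>1$, then the product of these two numbers exceeds one, by \eqref{eq:odds} with $z=\kappa^\nu$. In that case we can choose $h$ so that
\begin{equation}\label{eq:gain}
\E_\Omega|\beta_1|^\nu=\E_\Omega|\beta_2|^\nu=g>1.
\end{equation}

Now assume that $\Delta\kappa^2>1$, and fix $h$ and $g$ by \eqref{eq:gain} with $\nu=2$. Choose an integer $d\ge2$ so large that $\gamma=d/(d-1)$ satisfies
\[
\delta:=(2-\gamma^2)g-1>0.
\]
Put $r_0=2d$, $D_T=\mathrm{diag}(x_1I_d,x_2I_d)$, and $D_M=\mathrm{diag}(y_1I_d,y_2I_d)$. Let $\mathcal L$ consist of all matrices $[D_TE_T;D_ME_M]$ in which $E_T$ and $E_M$ each have $r_0$ orthonormal rows and exactly $r_0$ nonzero columns. This set is compact, and it is preserved when $E_T$ and $E_M$ are multiplied on the left by orthogonal matrices. If $U$ has rank $r_0$ and $L\in\mathcal L$, then $UL$ is fully coupled with $\Gamma=E_T^\top D_T^{-1}D_ME_M$. Its transfer values are $1$ and $\kappa$, each with multiplicity $d$.

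\begin{lem}\label{lem:rotate}
There are constants $\theta\in(0,1/(2\sqrt{r_0})]$ and $q,\eta\in(0,1)$, depending only on $a,b,\kappa$, such that the following holds for all $n$ and all $p\ge2$. If $X=UL$ with $F(U)=1$ and $L\in\mathcal L$, then, with probability at least $q$, there is $X'\in(1-\eta/p)\mathcal K$ with $\Omega(X')=\Omega(X)$.
\end{lem}

\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ depend only on $a,b,\kappa$. Put $\varepsilon=\tau/p$, where $\tau>0$ is a small constant chosen below.

\emph{The random pair.} Fix the sets $\sA,\sB,\sC$. Let $J$ be a Haar-distributed $d\times d$ orthogonal matrix, independent of $\sigma$. The same $J$ and $\sigma$ are used for all users. The matrix
\[
Q(J)=\begin{pmatrix}\sqrt{1-\varepsilon}\,I_d&\sqrt\varepsilon\,J\\-\sqrt\varepsilon\,J^\top&\sqrt{1-\varepsilon}\,I_d\end{pmatrix}
\]
is orthogonal. For $L=[D_TE_T;D_ME_M]$, set
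\[
L'=[D_TQ(J)E_T;\ D_MQ(\sigma J)E_M]\in\mathcal L.
\]
For each user, write $U_i=(u_1,u_2)$ with row vectors $u_1,u_2\in\mathbb R^d$. Choose orthogonal projections $\Pi_1,\Pi_2$ of rank $d-1$, not depending on $J$ or $\sigma$, with $u_k\Pi_k=0$. Put $\alpha_k=(1-\varepsilon\beta_k^2)/\sqrt{1-\varepsilon}$, and define $U_i'=(u_1',u_2')$ by
\[
u_1'=\alpha_1u_1+\sqrt\varepsilon\,\gamma\beta_2\,u_2J^\top\Pi_1,\qquad
u_2'=\alpha_2u_2-\sqrt\varepsilon\,\gamma\beta_1\,u_1J\Pi_2.
\]
Let $X'=\E_{J,\sigma}[U'L']$.

\emph{The observed entries are preserved.} We have
\[
U_i'D_TQ(J)=\big(\sqrt{1-\varepsilon}\,x_1u_1'-\sqrt\varepsilon\,x_2u_2'J^\top,\ \ \sqrt\varepsilon\,x_1u_1'J+\sqrt{1-\varepsilon}\,x_2u_2'\big).
\]
Since $\E J=0$ and $\E[J\Pi_2J^\top]=\E[J^\top\Pi_1J]=I_d/\gamma$, the average of block $k$ over $J$ is
\[
\big(x_k+\varepsilon(x_{k'}\beta_k-x_k\beta_k^2)\big)u_k.
\]
In the same way, block $k$ of $U_i'D_MQ(\sigma J)$ has average
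\[
\big(y_k+\varepsilon(y_{k'}\sigma\beta_k-y_k\beta_k^2)\big)u_k.
\]
Averaging over $\sigma$ and applying \eqref{eq:match} gives $\Omega(X')=\Omega(X)$.

\emph{The norm $N_p$ decreases.} The two terms in each $u_k'$ are orthogonal because $u_k\Pi_k=0$. Hence, for every $J$ and $\sigma$,
\[
\|U_i'\|^2\le w_1\|u_1\|^2+w_2\|u_2\|^2,
\]
where
\[
w_k=\alpha_k^2+\varepsilon\gamma^2\beta_k^2=1+\varepsilon\zeta_k+O(\varepsilon^2),\qquad
\zeta_k=1-(2-\gamma^2)\beta_k^2.
\]
We now display the user index. Define $\pi_{ik}=\|U_i\|^{p-2}\|u_{ik}\|^2/\sum_j\|U_j\|^p$, with $\pi_{ik}=0$ on zero rows. These weights sum to one and do not depend on $\Omega$. For small $\tau$, we have $w_{ik}^{p/2}=1+\tau\zeta_{ik}/2+O(\tau^2)$ uniformly in $p\ge2$. The convexity of $w\mapsto w^{p/2}$, applied within each row, gives
\[
\frac{N_p(U')^p}{N_p(U)^p}\le\sum_{i,k}\pi_{ik}w_{ik}^{p/2}=1+\frac\tau2S+O(\tau^2),
\qquad S=\sum_{i,k}\pi_{ik}\zeta_{ik}.
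\]
The variable $S$ depends only on $\Omega$. It satisfies $S\ge-C$ and, by \eqref{eq:gain}, $\E_\Omega S=-\delta$. Thus $-\delta\ge-C\,\mathbb P(S\le-\delta/2)-\delta/2$, and the event $\{S\le-\delta/2\}$ has probability at least $q=\delta/(2C)$. Fix $\tau$ so small that the ratio above is at most $1-\tau\delta/8$ on this event. Taking $p$th roots gives
\[
N_p(U')\le(1-\varepsilon\delta/8)N_p(U)\quad\text{for every }J\text{ and }\sigma.
\]

\emph{The function $F$ decreases.} The rows of $\E_{J,\sigma}U'$ are $(\alpha_1u_1,\alpha_2u_2)$, and $|\alpha_k-1|\le C\varepsilon$. By Jensen's inequality,
\[
\E_{J,\sigma}\|U'\|_{\tr}\ge\|\E_{J,\sigma}U'\|_{\tr}\ge\|U\|_{\tr}-C\varepsilon\sqrt{r_0n}\,N_p(U).
\]
None of the preceding constants depends on $\theta$. Choose $\theta\le1/(2\sqrt{r_0})$ with $C\theta\sqrt{r_0}\le\delta/16$. On the same event,
\[
\E_{J,\sigma}F(U')\le F(U)-\frac{\varepsilon\delta}{16}N_p(U)\le1-\frac{\tau\delta}{16p}.
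\]
The lemma follows from \eqref{eq:mix} with $\eta=\tau\delta/16$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $r=\ell r_0$. Split the users into $\ell$ groups whose sizes $n'_1,\dots,n'_\ell$ differ by at most one. Then $n'_j\ge16r_0$ and $n/(2\ell)\le n'_j\le2n/\ell$. Assign to each group its own $r_0$ columns of $T_{(1)}$ and its own $r_0$ columns of $M$. On block $j$, form the set $\mathcal K_j$ of Lemma~\ref{lem:rotate} with $n_j'$ users and $p=\log n'_j\ge2$. We regard $\mathcal P=\mathcal K_1\times\dots\times\mathcal K_\ell$ as a set of coupled tensors that vanish outside these blocks.

A real-valued convex function is continuous, so $R$ attains its maximum over $\mathcal P$ at an extreme point $X=(X_1,\dots,X_\ell)$. Each $X_j$ is extreme in $\mathcal K_j$. Since $R$ is fixed, $X$ does not depend on $\Omega$.

By Lemma~\ref{lem:extreme}, $X$ is fully coupled of rank $r$ with the stated transfer values. Its leverages are at most
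\[
256e^2\theta^{-2}/\min_jn'_j\le512e^2\theta^{-2}\ell/n,
\]
so its coherence is at most $\mu=512e^2/(\theta^2r_0)$. The nonzero singular values of $T_{(1)}$ and $M$ are within constant factors of $\sqrt{n/\ell}$. The tensor has exactly $r$ nonzero mode-$1$ fibers, and they are linearly independent, so its CP rank is $r$.

The events of Lemma~\ref{lem:rotate} for different blocks involve disjoint sets of users and are therefore independent. With probability at least $1-(1-q)^\ell$, some block $j$ has a point $X_j'\in t\mathcal K_j$, with $t<1$, that has the same observed entries as $X_j$. Since $X_j$ is extreme, $X_j'\ne X_j$. Replacing this block gives $X'\in\mathcal P$ with $X'\ne X$, $\Omega(X')=\Omega(X)$, and $R(X')\le R(X)$. Hence $R$ recovers $X$ with probability at most $(1-q)^\ell\le e^{-qr/r_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Form the set $\mathcal K$ of Lemma~\ref{lem:rotate} with the given $p$, using all users and all columns. Let $X=UL$ be an extreme point that maximizes $R$ over $\mathcal K$. Lemma~\ref{lem:extreme} gives the coherence bound, and $N_p(X)\le\|L\|_{\op}N_p(U)\le C$. Since $R$ is a norm, $R\le tR(X)$ on $t\mathcal K$.

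With probability at least $q$, Lemma~\ref{lem:rotate} provides a point $X'$ with zero loss in \eqref{eq:reg} and $R(X')\le(1-\eta/p)R(X)$. For every $\lambda>0$, every solution $\hat X$ then has $R(\hat X)\le R(X')$, and so
\[
R(X-\hat X)\ge(\eta/p)R(X).
\]

It remains to compare $R$ with $N_p$. Suppose that $Z$ has a single nonzero column $z$, in position $j$ of the tensor part. Take $\tilde U=[z;0;\dots;0]$, and let $E_T$ consist of distinct coordinate rows, the first of which is $e_j^\top$. Since $x_1=1$, $Z$ is the average of the two matrices $\tilde U[D_TE_T;\pm D_ME_M]$. As $F(\tilde U)\le N_p(z)$, we obtain $R(Z)\le N_p(z)R(X)$. The same holds for a column of the matrix part, since $y_1=1$. Summing over the columns gives
\[
R(Z)\le(n_2n_3+m)N_p(Z)R(X)\quad\text{for every }Z.
\]
Hence $N_p(X-\hat X)\ge\eta/(p(n_2n_3+m))$. Together with $N_p(X)\le C$, this proves the theorem.
\end{proof}

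\begin{proof}[Proof of Theorem~\ref{thm:one}(ii)]
Fix $h$ and $g$ by \eqref{eq:gain} with $\nu=1$, and put $\delta=g-1$. Form $\mathcal K$ with $r=1$, $p=\log n$, a constant $\theta\le1/2$ chosen below, and
\[
\mathcal L=\{[x_ke_T;y_ke_M]:\ k\in\{1,2\},\ e_T,e_M\text{ signed coordinate row vectors}\}.
\]
Let $X=u[x_ke_T;y_ke_M]$ be an extreme point that maximizes $R$ over $\mathcal K$. By Lemma~\ref{lem:extreme}, $F(u)=1$ and $X\in\mathcal C(1,256e^2\theta^{-2})$.

Let $\varepsilon=\tau/p$ for a small constant $\tau$, and define
\[
u^0_i=\frac{1-\varepsilon|\beta_{ik}|}{1-\varepsilon}\,u_i,\qquad
u^\sigma_i=\mathrm{sign}(\beta_{ik})\,u_i,
\]
\[
X'=(1-\varepsilon)\,u^0[x_ke_T;y_ke_M]+\varepsilon\,\E_\sigma\big(u^\sigma[x_{k'}e_T;\sigma y_{k'}e_M]\big).
\]
Dividing \eqref{eq:match} by $|\beta_k|$ shows that $\Omega(X')=\Omega(X)$. For $r=1$, $F$ depends only on the absolute values of the entries, so $F(u^\sigma)=1$. With $\pi_i=|u_i|^p/\sum_j|u_j|^p$, we have
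\[
\frac{N_p(u^0)^p}{N_p(u)^p}=1+\tau S+O(\tau^2),\qquad S=\sum_i\pi_i(1-|\beta_{ik}|).
\]
The variable $S$ is bounded and has mean $-\delta$. As in Lemma~\ref{lem:rotate}, $S\le-\delta/2$ with probability at least a positive constant. For small $\tau$, this gives $N_p(u^0)\le(1-\varepsilon\delta/4)N_p(u)$. Also $\|u^0\|\ge\|u\|-C\varepsilon\sqrt nN_p(u)$, where $C$ does not depend on $\theta$. Choosing $\theta$ with $C\theta\le\delta/8$ gives $F(u^0)<1$.

By \eqref{eq:mix}, $X'\in t\mathcal K$ for some $t<1$. Thus $X'\ne X$ and $R(X')\le R(X)$, so $R$ does not recover $X$.
\end{proof}

\end{document}
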